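# When to Repeal the Rooney Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

The Rooney Rule reserves seats on a shortlist for candidates from an underrepresented group. Celis, Hays, Mehrotra, and Vishnoi modeled a panel that unlearns its implicit bias by observing the candidates it shortlists, and showed that the rule speeds up this learning. Their quota stays fixed forever, although it keeps costing utility after the panel has learned. We ask when the quota should be lowered, and when it should end.

For large candidate pools, we find the policy that minimizes the total latent utility lost over an infinite horizon. It is a calendar, fixed in advance, that lowers the quota one seat at a time. Asymptotically, no adaptive policy does better, even if it observes the panel's bias, and every optimal policy follows this calendar. For long shortlists the calendar has a simple form: start at proportional representation and decrease the quota linearly to zero. With $n$ candidates and uniform utilities, repeal then comes after about $(1+1/b)n$ rounds, where $b$ is the fixed parameter of the bias distribution. This date does not depend on the size of the underrepresented group. With shortlists of length $k$, the loss over all time equals the utility of only $\Theta(\sqrt k)$ shortlisted candidates. The results also cover exponential, half-normal, and log-normal utilities.

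## 1 Introduction

A selection panel with implicit bias undervalues candidates from some group without intending to. The $\ell$-th order Rooney Rule responds by requiring that at least $\ell$ of the $k$ shortlisted candidates belong to that group. Kleinberg and Raghavan [KR18] showed that the rule can raise the true, or *latent*, utility of a single shortlist.

Celis, Hays, Mehrotra, and Vishnoi [CHMV21] considered repeated selections. In their model the panel multiplies the utilities of underrepresented candidates by a random factor $\beta\le 1$, and it revises the distribution of $\beta$ whenever a shortlist performs better than expected. They proved that, under the rule, $\mathbb E[\beta]$ approaches $1$ at a rate independent of the number $n$ of candidates.

This suggests that the rule could be withdrawn after a number of rounds independent of $n$. There is a reason to withdraw it eventually, since a quota sometimes forces even an unbiased panel to pass over a better candidate. However, in a large pool the best candidates are nearly tied, so a very small bias can still exclude a whole group. The quota also affects both the present shortlist and the speed of learning. We therefore ask:

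> *Which sequence of quotas maximizes latent utility in the long term, and when does it end?*

### 1.1 Our contributions

We let a regulator choose the quota in each round of the model of [CHMV21]. A policy is judged by its *lifetime loss*, the latent utility it forgoes over all rounds compared with always choosing the best shortlist.

We determine the minimum lifetime loss as $n\to\infty$, including the constant, and give an essentially unique policy that attains it (Theorem 3.1). This policy always starts with a positive quota, lowers it one seat at a time on fixed dates, and then repeals it. The dates are proportional to a scale $L_n$, which equals $n$ for uniform utilities. Keeping a quota forever gives infinite loss, and repealing after $o(L_n)$ rounds gives unbounded loss.

We then evaluate the schedule for long shortlists, where it becomes a linear phase-out ending at round $(1+1/b)L_n$ (Theorem 3.2). Finally, we give a rule that repeals itself and has bounded lifetime loss, using only the group composition of past shortlists (Theorem 3.3).

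### 1.2 Related work

**Implicit bias.** For one selection with power-law utilities, [KR18] characterize when the first-order rule increases expected utility. Their comparison between the candidate a quota adds and the one it displaces is our starting point. Celis, Mehrotra, and Vishnoi [CMV20] show that proportional quotas recover nearly all latent utility in one ranking with uniform utilities, and [MPV22] study intersecting groups. The bias is static in these works. The closest work, [CHMV21], bounds the evolving bias under a constant quota. It does not analyze cumulative utility or changing quotas.

**Temporary interventions.** Coate and Loury [CL93] and Hu and Chen [HC18] study whether interventions in a labor market can be temporary. Komiyama and Noda [KN20] study temporary subsidies and a temporary Rooney Rule in a bandit model with unbiased firms, and they bound the order of the regret. Heidari and Kleinberg [HK21] solve a discounted control problem for intergenerational mobility, in which optimal affirmative action weakens over time and may end. To our knowledge, no earlier work identifies an optimal schedule or repeal date for the Rooney Rule.

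**Techniques.** We use extreme value theory [dHF06], the differential equation method [DN08], and the standard linearization of a ratio objective [Din67]. The trigger in Theorem 3.3 resembles the deficit rules used for fair bandits [PGNN21].

### Notation

We write $z^+=\max(z,0)$, $z^-=\max(-z,0)$, and $\mathbb E[Z;\mathcal E]=\mathbb E[Z\mathbf 1_{\mathcal E}]$. Convergence in distribution is denoted by $\Rightarrow$. Gamma variables have scale $1$. The positive constants $c,C$ may change from line to line. They never depend on $n$, the state, or the policy.

## 2 Model

### 2.1 Implicit bias update model of [CHMV21]

Fix $k\ge1$, $\rho\in(0,1)$, and $a_1,b>1$. Each round has $n$ new candidates. Of these, $n_X=\lfloor\rho n\rfloor$ are underrepresented *$X$-candidates* and $n_Y=n-n_X$ are *$Y$-candidates*, with $n_X,n_Y\ge k$. Their latent utilities are drawn independently from a continuous distribution $\mathcal P$ on $[0,\infty)$. Round $t$ proceeds as follows.

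1. A quota $\ell_t\in\{0,\dots,k\}$ is set.
2. The utilities and a bias $\beta_t\sim\mathrm{Beta}(a_t,b)$ are drawn independently. The observed utility of an $X$-candidate is $\beta_t$ times the latent one. The $Y$-candidates are observed correctly.
3. The panel picks the $k$ candidates of largest total observed utility, subject to including at least $\ell_t$ $X$-candidates.
4. If this shortlist has latent utility $U_t$ and observed utility $\widetilde U_t$, then $a_{t+1}=a_tU_t/\widetilde U_t$.

In [CHMV21], $\ell_t$ is constant. For us, a *policy* may choose $\ell_t$ at random and as a function of the entire past, including $a_t$.

### 2.2 Distribution of utilities

Let $Q(v)$ be the $(1-v)$-quantile of $\mathcal P$. Then $m_n=Q(k/n)$ is the typical utility at the cutoff of the shortlist. Throughout, we assume that there are $\gamma\in[0,1]$ and $L_n\to\infty$ such that, for all $u>0$,
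$$
L_n\left(\frac{Q(u/n)}{m_n}-1\right)\longrightarrow h(u):=\frac k\gamma\left(1-\Big(\frac uk\Big)^{\gamma}\right). \tag{1}
$$
For $\gamma=0$, read $h(u)=k\ln(k/u)$. This is the usual domain-of-attraction condition with extreme value index $-\gamma$ [dHF06]. The function $h$ is decreasing and convex, with $h'(k)=-1$. So consecutive candidates near the cutoff differ in utility by a fraction of about $1/L_n$.

| $\mathcal P$ | $\gamma$ | $L_n$ |
|---|---|---|
| Uniform on $[0,1]$ | $1$ | $n$ |
| Density $f$ on $[0,1]$, continuous and positive at $1$ | $1$ | $f(1)\,n$ |
| Exponential | $0$ | $k\ln n$ |
| Half-normal | $0$ | $2k\ln n$ |
| Standard log-normal | $0$ | $k\sqrt{2\ln n}$ |

### 2.3 Lifetime loss

Let $U_t^\star$ be the sum of the $k$ largest latent utilities in round $t$. The lifetime loss of a policy $\pi$ is
$$
\mathrm{Loss}_n(\pi):=\frac1{m_n}\,\mathbb E\sum_{t=1}^\infty\big(U^\star_t-U_t\big).
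$$
There is no discounting. One unit of loss is, asymptotically, the utility of one shortlisted candidate.

## 3 Theoretical results

We first define the quantities that describe the optimal policy. Let $A_1<A_2<\cdots$ and $B_1<B_2<\cdots$ be Poisson processes on $(0,\infty)$ of rates $\rho$ and $1-\rho$, and let $G\sim\mathrm{Gamma}(b)$, all independent. For $1\le j\le k$, put
$$
D_j:=h(A_j)-h(B_{k+1-j}).
$$
This is the rescaled gain from giving a $j$-th seat to an $X$-candidate. For $x\in[0,\infty]$ and $0\le \ell\le k$, define
$$
r_\ell(x):=\sum_{j\le\ell}\mathbb E D_j^-+\sum_{j>\ell}\mathbb E\big[D_j^+;\,D_j<G/x\big],\qquad
g_\ell(x):=\frac{b\ell}k+\frac1k\sum_{j>\ell}\mathbb E\big[G;\,D_j>G/x\big],
$$
where $G/0=\infty$ and $G/\infty=0$. We will show that a round with $a_t=xL_n$ and quota $\ell$ loses about $r_\ell(x)/L_n$ and raises $a_t$ by about $g_\ell(x)$, in expectation. Set
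$$
\lambda(x):=\min_{0\le \ell\le k}\frac{r_\ell(x)}{g_\ell(x)},\qquad V:=\int_0^\infty\lambda(x)\,dx,
$$
with $r_0(0)/g_0(0)=\infty$. Let $\ell^\star(x)$ be the smallest minimizer, and put
$$
g^\star(x):=g_{\ell^\star(x)}(x),\qquad \tau(x):=\int_0^x \frac{dy}{g^\star(y)}.
$$

**Theorem 3.1 (Optimal repeal schedule).** *We have $0<V<\infty$. There are an integer $q\ge1$ and thresholds $\infty>\xi_1>\dots>\xi_q>0$ such that $\ell^\star(x)=\#\{j:x<\xi_j\}$. Put $\tau_j:=\tau(\xi_j)$, and let $\hat\pi$ be the calendar policy with quotas*
$$
\hat\ell_t:=\#\{j: t\le\tau_jL_n\}.
$$
*Then the following hold as $n\to\infty$.*

1. *(Optimality.) Both $\inf_\pi\mathrm{Loss}_n(\pi)$ and $\mathrm{Loss}_n(\hat\pi)$ converge to $V$.*
2. *(Uniqueness.) If policies $\pi_n$ satisfy $\mathrm{Loss}_n(\pi_n)\to V$, then $\mathbb E\,\#\{t\ge1:\ell_t\ne\hat\ell_t\}=o(L_n)$.*
3. *(Early or no repeal.) If policies $\pi_n$ satisfy $\mathbb E\,\#\{t:\ell_t\ge1\}=o(L_n)$, then $\mathrm{Loss}_n(\pi_n)\to\infty$. A constant positive quota has infinite loss for all large $n$.*

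Thus the $j$-th reserved seat is released at round $\tau_jL_n$, and the rule ends at round $\tau_1L_n$. The next result evaluates these dates. We set $\xi_j=\tau_j=0$ for $j>q$.

**Theorem 3.2 (Linear phase-out).** *Fix $\rho$, $b$, and $\gamma$. As $k\to\infty$,*
$$
\max_{1\le j\le k}\left|\tau_j-\Big(1+\frac1b\Big)\Big(1-\frac j{\rho k}\Big)^+\right|\to0
\qquad\text{and}\qquad
V\sim c_b\sqrt{\frac{k(1-\rho)}\rho}.
$$
*Here, with $Z$ standard normal and independent of $G$,*
$$
c_b:=\frac1{2b}\int_0^\infty\inf_{v\in\mathbb R}\mathbb E\big[\min(Z+v,\,G/y)^2\big]\,dy\ \in\Big(0,\sqrt{1+1/b}\,\Big].
$$

In other words, the optimal quota is
$$
\hat\ell_t=\rho k\,(1-t/T)^++o(k),\qquad\text{where } T=(1+1/b)L_n .
$$
Its loss over all time is a vanishing fraction of the utility of one shortlist.

Computing the calendar requires knowing $b$ and $\mathcal P$. Bounded loss can be achieved without knowing either.

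**Theorem 3.3 (A self-repealing rule).** *Consider the policy that sets $\ell_t=\lceil\rho k\rceil$ if fewer than $\rho k(t-1)/2$ $X$-candidates have been shortlisted so far, and $\ell_t=0$ otherwise. As $n\to\infty$, its lifetime loss is $O(1)$, and the expected number of rounds in which it imposes a quota is $O(L_n)$.*

### 3.1 Qualitative predictions

**Effect of $n$ and $\mathcal P$.** Under the rule, $\mathbb E[\beta_t]$ is close to $1$ after a number of rounds independent of $n$ [CHMV21, Theorem 3.1]. By Theorem 3.1(3), it is too early to repeal at that point. The rule is needed for $\Theta(n)$ rounds with uniform utilities and for $\Theta(\ln n)$ rounds with half-normal utilities.

**Effect of $a_1$ and $b$.** Neither the schedule nor $V$ depends on $a_1$. For long shortlists, the repeal date lies between $L_n$ and $2L_n$ for every $b>1$.

**Effect of $k$.** If $\gamma=1$, the initial quota $q$ is the least $\ell\geq 1$ with
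$$
\ell(\ell+1)\ge\rho^2k(k+1).
$$
Indeed, in this case $\mathbb ED_j=\frac{\rho(k+1)-j}{\rho(1-\rho)}$. Comparing the first $k$ points of $(B_i)$ with the first $k$ points of the merged process gives $r_0(0)=\frac{\rho k(k+1)}{2(1-\rho)}$. Since $r_\ell(0)=r_0(0)-\sum_{j\le\ell}\mathbb ED_j$ and $g_\ell(0)=b\ell/k$, their ratio is an increasing affine function of $\ell+\rho^2k(k+1)/\ell$.

**Effect of $\rho$.** Take uniform utilities, $\rho<1/(k+1)$, and $n$ large. Then every quota lowers the expected utility of the round in which it is imposed, whatever the value of $a_t$. In the notation of Section 6.3, raising the quota from $j-1$ to $j$ gains
$$
\mathbb E[\Delta_j;N<j]\le\mathbb E\Delta_j\le\mathbb E\Delta_1=\frac k{n_Y+1}-\frac1{n_X+1}<0 .
$$
Even so, the optimal policy imposes the rule for $\Theta(n)$ rounds, purely for what the panel learns.

## 4 Overview of proof techniques

**Theorem 3.1.** The state $x_t=a_t/L_n$ never decreases and typically moves in steps of order $1/L_n$. Under quota $\ell$, crossing $[x,x+dx]$ therefore costs about $(r_\ell/g_\ell)(x)\,dx$. This suggests the value $V$. A single-crossing argument shows that the best quota decreases with $x$, and a likelihood ratio comparison shows that it never skips a value.

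Since the horizon is infinite, convergence on bounded time intervals is not enough. We also bound the loss after repeal, including on the rare event that the panel is still very biased when the calendar ends.

**Theorem 3.2.** For large $k$, the density of $D_j$ near zero is approximately proportional to $e^{\eta z}$, where $\eta=\rho-j/k$. Integrating it against the gamma-distributed bias shows that seat $j$ should stay reserved while $x<(b+1)\eta$. Meanwhile $x$ grows at the constant speed $b\rho$. Together these facts give the linear schedule.

**Theorem 3.3.** The trigger keeps the panel learning at a constant rate. Once the panel shortlists enough $X$-candidates on its own, the trigger fires only $O(1)$ more times in expectation.

## 5 Limitations

**Theoretical results.** The results are asymptotic, and we give no rates of convergence. Theorem 3.2 takes $k\to\infty$ after $n\to\infty$. Its proof shows that most of the loss then occurs in the first $O(L_n/\sqrt k)$ rounds, so the early dates matter most. Assumption (1) excludes power-law utilities.

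**Model.** We inherit the assumptions that feedback is noiseless and that $a_t$ never decreases. Our objective counts only latent utility. A regulator who values representation for its own sake, or who expects bias to return, may prefer a different schedule.

## 6 Proofs of main theoretical results

### 6.1 Preliminaries

Write $W\le_{\rm lr}W'$ if the ratio of the density of $W'$ to that of $W$ is nondecreasing. This implies stochastic domination. We use three known facts.

**Fact 6.1** ([Pic68]). *If affinely normalized maxima of i.i.d. nonnegative variables converge in distribution to an extreme value law of index at most $0$, then all their absolute moments converge.*

**Fact 6.2** ([Pré73, Bor74]). *A convolution of log-concave densities is log-concave. A tight family of log-concave laws on $\mathbb R$ has uniformly bounded moments of each order.*

**Fact 6.3** ([SS07, Theorem 1.C.9]). *If $W_1,W_2,W_1',W_2'$ are independent with log-concave densities, and $W_i\le_{\rm lr}W_i'$ for $i=1,2$, then $W_1+W_2\le_{\rm lr}W_1'+W_2'$.*

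### 6.2 The limiting problem

**Lemma 6.4 (Properties of $D_j$).**

*(a) $D_j$ has a positive log-concave density $f_j$ on $\mathbb R$, and $D_{j+1}\le_{\rm lr}D_j$.*

*(b) $N_\star:=\#\{j:D_j>0\}$ is $\mathrm{Binomial}(k,\rho)$, and $\sum_j\Pr[0<D_j\le z]\le\rho z$ for all $z>0$.*

*Proof.* (a) The inverse $w=h^{-1}$ is $w(y)=k(1-\gamma y/k)^{1/\gamma}$ on $y<k/\gamma$, or $w(y)=ke^{-y/k}$ on $\mathbb R$ if $\gamma=0$. It is decreasing, convex, and log-concave. The densities of $h(A_j)$ and $h(B_{k+1-j})$ are
$$
\varphi_A\propto w^{\,j-\gamma}e^{-\rho w}\qquad\text{and}\qquad\varphi_B\propto w^{\,k+1-j-\gamma}e^{-(1-\rho)w}. \tag{2}
$$
Both are log-concave, and both are positive on a left half-line. So $f_j$ is log-concave and positive. By (2), $h(A_{j+1})\le_{\rm lr}h(A_j)$ and $-h(B_{k-j})\le_{\rm lr}-h(B_{k+1-j})$. Now apply Fact 6.3.

(b) Merge the two processes into one of rate $1$, whose points are independently labeled $A$ with probability $\rho$. Then $D_j>0$ exactly when at least $j$ of the first $k$ points have label $A$. This gives the law of $N_\star$.

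Let $\kappa$ be the $(k+1)$-th point. If $0<D_j\le z$, then $A_j<\kappa\le B_{k+1-j}$. By convexity,
$$
z\ge h(A_j)-h(\kappa)\ge(\kappa-A_j)(\kappa/k)^{\gamma-1}.
$$
Given $\kappa$, the first $k$ points are uniform on $(0,\kappa)$. So the conditional expected number of such $j$ is at most $\rho z(k/\kappa)^\gamma$. Since $\mathbb E[k/\kappa]=1$, Jensen's inequality completes the proof. ∎

Part (b) and the definitions give
$$
r_0(x)\le\frac{\rho b(b+1)}{x^2},\qquad
\rho b\Big(1-\frac{b+1}{kx}\Big)\le g_0(x)\le g_\ell(x)\le\frac bk\,\mathbb E\max(\ell,N_\star). \tag{3}
$$
The functions $r_\ell$ and $g_\ell$ are continuous on $[0,\infty]$. Each $r_\ell$ is nonincreasing, and is positive for $x<\infty$. Each $g_\ell$ is nondecreasing. It is also Lipschitz, because $z\mapsto\mathbb E[G;G<z]$ is Lipschitz and $\mathbb E|D_j|<\infty$.

It follows that $\lambda$ is bounded, continuous, positive, and nonincreasing on $[0,\infty)$. By (3), $\lambda(x)=O(x^{-2})$. Hence $0<V<\infty$.

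Define the *excess*
$$
e_\ell(x):=r_\ell(x)-\lambda(x)g_\ell(x)\ge0,
$$
which is continuous on $[0,\infty]$. It vanishes exactly when $\ell$ attains the minimum defining $\lambda(x)$.

**Lemma 6.5 (The quota falls one seat at a time).** *The thresholds in Theorem 3.1 exist. If $x\in(0,\infty)$ is not a threshold, then $e_\ell(x)>0$ for all $\ell\ne\ell^\star(x)$.*

*Proof.* From the definitions,
$$
H_j(x):=e_{j-1}(x)-e_j(x)=\mathbb E\Big[D_j+\frac{\lambda(x)}kG;\ D_j<G/x\Big]. \tag{4}
$$
As $x$ increases, $\lambda(x)$ does not increase. The event in (4) also loses a set of positive probability on which the integrand is positive. So $H_j$ is continuous and strictly decreasing, with limit $-\mathbb ED_j^-<0$. Let $\xi_j:=\min\{x\ge0:H_j(x)\le0\}$. Then $H_j(x)>0$ if and only if $x<\xi_j$.

We claim that
$$
H_{j+1}(x)\ge0\quad\Longrightarrow\quad H_j(x)>0. \tag{5}
$$
Let $\mu_j$ be the law with density proportional to $f_j(z)\Pr[G>xz]$. Then $H_j(x)$ has the sign of $\int\chi\,d\mu_j$, where
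$$
\chi(z)=z+\frac{\lambda(x)}k\,\mathbb E[G\mid G>xz]
$$
is strictly increasing. By Lemma 6.4(a), $\mu_j$ dominates $\mu_{j+1}$ in likelihood ratio. The two laws are distinct, since $D_j>D_{j+1}$ implies $f_j\ne f_{j+1}$. Hence $\int\chi\,d\mu_j>\int\chi\,d\mu_{j+1}$, which proves (5).

By (5), the set $\{j:H_j(x)>0\}$ is an initial segment. So the smallest minimizer of $e_\ell(x)$ is $\#\{j:x<\xi_j\}$, and it is the only minimizer if no $H_j(x)$ vanishes. If $\xi_{j+1}>0$, then (5) at $x=\xi_{j+1}$ gives $\xi_j>\xi_{j+1}$. Finally, $e_0(0)=r_0(0)>0$, so $q=\ell^\star(0)\ge1$. ∎

In particular, $g^\star$ is Lipschitz between thresholds and takes values in $[c,b]$, where $c=\min(b/k,g_0(\xi_1))>0$.

### 6.3 Estimates for finite $n$

From now on $n$ is large, and we write $L=L_n$, $m=m_n$, and $x_t=a_t/L$. Consider one round with quota $\ell$ and parameter $a=xL\ge a_1$. Write $\beta=G_a/(G_a+G)$, where $G_a\sim\mathrm{Gamma}(a)$ is independent of $G$.

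Let $X_{(j)}$ and $Y_{(j)}$ be the $j$-th largest latent utilities in the two groups, and put
$$
\Delta_j:=X_{(j)}-Y_{(k+1-j)},\qquad\Theta_j:=L\Delta_j/X_{(j)}.
$$
Let $N$ be the number of $X$-candidates that an unconstrained panel would pick. Almost surely,
$$
N\ge j\iff\beta X_{(j)}>Y_{(k+1-j)}\iff\Theta_j>L(1-\beta). \tag{6}
$$
The best observed utility is concave in the number of $X$-candidates chosen. So the constrained panel picks $M=\max(\ell,N)$ of them. Let $U_X$ be their total latent utility, and let $J$ be the increase in $a$. Since $U^\star-U=\sum_j\Delta_j^+-\sum_{j\le M}\Delta_j$, and $\Delta_j>0$ for $j\le N$,
$$
U^\star-U=\sum_{j\le\ell}\Delta_j^-+\sum_{j>\ell}\Delta_j^+\mathbf 1\{N<j\},\qquad
J=a(1-\beta)\frac{U_X}{\widetilde U}\le\frac{aG}{G_a}. \tag{7}
$$
Define $r^n_\ell(x):=\frac Lm\mathbb E[U^\star-U]$ and $g^n_\ell(x):=\mathbb EJ$. Then
$$
\mathrm{Loss}_n(\pi)=\frac1L\,\mathbb E\sum_t r^n_{\ell_t}(x_t).
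$$

**Lemma 6.6 (One round).** *The following hold over all states $x\ge a_1/L$.*

*(a) $r_\ell^n$ is nonincreasing, and $\sup_x|r^n_\ell(x)-r_\ell(x)|\to0$.*

*(b) $\mathbb EJ^p\le C$ for some $p\in(1,2)$. For each $\varepsilon>0$ there is a $K$ such that, for large $n$, $|g_\ell^n(x)-g_\ell(x)|\le\varepsilon$ whenever $\ell=0$ or $a\ge K$.*

*(c) $\mathbb E\min(J,1)$ is at least $c$ if $\ell\ge1$, and at least $c\min(1,x)^{b+1}$ if $\ell=0$.*

*(d) $\int_x^\infty r_0^n\le C$, and $\lim_{R\to\infty}\limsup_n\int_R^\infty r_0^n=0$.*

*Proof.* By (1) and the Poisson limit of uniform order statistics, jointly over $j\le k$,
$$
L(X_{(j)}/m-1)\Rightarrow h(A_j),\qquad L(Y_{(j)}/m-1)\Rightarrow h(B_j).
$$
These variables have bounded second moments. To see this, split a group into $k$ nearly equal blocks. Its $k$ largest utilities lie between the smallest and the largest block maximum, and Fact 6.1 applies to each block. Consequently $X_{(j)}/m$ and $Y_{(j)}/m$ tend to $1$ in mean square. Both $L\Delta_j/m$ and $\Theta_j$ converge jointly in distribution to $D_j$, and the former is uniformly integrable.

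(a) Monotonicity follows from (6) and (7), because $\beta$ is stochastically increasing in $a$. For uniform convergence, it suffices by compactness to consider states converging to some $x\in[0,\infty]$. Along such a sequence $(G_a+G)/L\to x$ in probability, so $L(1-\beta)\to G/x$. Since $\Pr[D_j=G/x]=0$, the claim follows from (6), (7), and uniform integrability.

(b) Take $1<p<\min(2,a_1)$. Then $\mathbb E(a/G_a)^p=a^p\Gamma(a-p)/\Gamma(a)$ is bounded for $a\ge a_1$, and (7) gives the moment bound.

Again consider states converging to $x\in[0,\infty]$. If $a\to\infty$, then $a(1-\beta)\to G$ and $U_X/\widetilde U-M/k\to0$ in probability. By (6) and the moment bound, $\mathbb EJ\to g_\ell(x)$. If $a$ stays bounded and $\ell=0$, then $x=0$ and $\Pr[N\ge1]\to0$, so $\mathbb EJ\to0=g_0(0)$. If the second claim of (b) failed, there would be a violating sequence of one of these two kinds.

(c) Let $y=1$ if $\ell\ge1$, and $y=\min(1,x)$ otherwise. The events
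$$
G\in[y/4,\,y/2],\qquad G_a\in[a/2,\,2a],\qquad(1-1/L)X_{(1)}>Y_{(1)}
$$
are independent and have probabilities at least $cy^b$, $c$, and $c$. On their intersection, $y/12\le a(1-\beta)\le y$. If $\ell=0$, this gives $1-\beta\le1/L$. So in either case the best candidate is an $X$-candidate and is shortlisted. Hence $U_X/\widetilde U\ge1/k$, and $J\ge y/(12k)$.

(d) At state $y$ we have $\mathbb E[L^2(1-\beta)^2]\le b(b+1)/y^2$. By Markov's inequality,
$$
r_0^n(y)\le\sum_j\mathbb E\left[\frac{X_{(j)}}m\,\Theta_j^+\min\Big(1,\frac{b(b+1)}{y^2\Theta_j^2}\Big)\right].
$$
Let $\psi(v)=\int_v^\infty\min(1,b(b+1)/u^2)\,du$, which is bounded on $[0,\infty)$ and tends to $0$. Integrating over $y$ gives
$$
\int_x^\infty r_0^n\le\sum_j\mathbb E\Big[\frac{X_{(j)}}m\psi(x\Theta_j);\ \Theta_j>0\Big]\le C.
$$
For fixed $x=R$, the middle expression converges to $\sum_j\mathbb E[\psi(RD_j);D_j>0]$. This tends to $0$ as $R\to\infty$. ∎

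**Lemma 6.7 (Many rounds).** *The following hold for arbitrary policies. Parts (a) and (b) also hold conditionally on the past.*

*(a) The expected number of rounds with $a_t\in[a,a+z]$ is at most $C(z+1)\max(1,L/a)^{b+1}$. The expected number of these with $\ell_t\ge1$ is at most $C(z+1)$.*

*(b) Starting from state $x$, the rounds with $\ell_t=0$ contribute at most*
$$
C\max(1,1/x)^{b+1}\Big(\frac1L+\int_x^\infty r^n_0\Big)
$$
*to the lifetime loss.*

*(c) If $T$ is a stopping time with $\mathbb ET=O(L)$, then*
$$
\mathbb E\sum_{t<T}\Big(|r^n_{\ell_t}(x_t)-r_{\ell_t}(x_t)|+|g^n_{\ell_t}(x_t)-g_{\ell_t}(x_t)|\Big)=o(L).
$$

*(d) For fixed $S$, $\ \max_{t\le SL+1}\big|x_t-\frac1L\sum_{i<t}g_{\ell_i}(x_i)\big|\to0$ in probability.*

*Proof.* (a) The sum of $\min(J_t,1)$ over these rounds is at most $z+1$. Take expectations and use Lemma 6.6(c).

(b) Apply (a) to the intervals $[xL+i,xL+i+1]$ for $i\ge0$. Since $r_0^n$ is bounded and nonincreasing, $\frac1L\sum_{i\ge0}r_0^n(x+i/L)\le C/L+\int_x^\infty r_0^n$.

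(c) By Lemma 6.6, each summand is at most $2\varepsilon$ for large $n$, unless $\ell_t\ge1$ and $a_t<K$. By (a), the expected number of exceptional rounds is $O(K)$, and each contributes $O(1)$.

(d) The variables $J_t-g^n_{\ell_t}(x_t)$ are martingale differences with bounded $p$-th moments. By Burkholder's inequality, their largest absolute partial sum up to time $SL+1$ has $p$-th moment $O(L)=o(L^p)$. Combine this with (c) and $x_1\to0$. ∎

### 6.4 Proof of Theorem 3.1

The claims about $V$ and the thresholds were proved in Section 6.2. Let $\bar x$ be the inverse function of $\tau$. It satisfies
$$
\bar x(s)=\int_0^sg^\star(\bar x(u))\,du,\qquad\ell^\star(\bar x(s))=\#\{j:s<\tau_j\}. \tag{8}
$$
By Lemma 6.6(a), for large $n$,
$$
r_\ell^n(x)\ge c_1:=\tfrac12\mathbb ED_1^->0\qquad\text{for all $x$ and all $\ell\ge1$.} \tag{9}
$$

**Lower bound.** It suffices to consider policies $\pi_n$ with bounded loss. Fix $R>0$, and let $T_R=\min\{t:x_t\ge R\}$. On $x\le R$, every $r_\ell^n$ is bounded below by a positive constant depending on $R$. Hence $\mathbb ET_R=O(L)$. Since $\lambda$ is nonincreasing,
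$$
\int_{x_1}^R\lambda\le\frac1L\sum_{t<T_R}\lambda(x_t)J_t .
$$
Take expectations, and use Lemma 6.7(c) and $\lambda g_\ell=r_\ell-e_\ell$. This bounds the loss before $T_R$ from below. Adding (9) for the later rounds gives
$$
\mathrm{Loss}_n(\pi_n)\ge\int_0^R\lambda+\frac1L\mathbb E\sum_{t<T_R}e_{\ell_t}(x_t)+\frac{c_1}L\mathbb E\,\#\{t\ge T_R:\ell_t\ge1\}-o(1). \tag{10}
$$
Letting $R\to\infty$ shows that $\liminf_n\mathrm{Loss}_n(\pi_n)\ge V$.

**Upper bound.** Run $\hat\pi$, and fix $S>\tau_1$ with $R:=\bar x(S)/2\ge1$. By (8), the process and $\bar x$ use the same quota at corresponding times, apart from $O(1)$ rounds. Each $g_\ell$ is Lipschitz, so Lemma 6.7(d) and Gronwall's inequality give
$$
\max_{t\le SL+1}|x_t-\bar x(t/L)|\to0\quad\text{in probability.}
$$
The loss in the first $\lfloor SL\rfloor$ rounds therefore converges to
$$
\int_0^Sr_{\ell^\star(\bar x(s))}(\bar x(s))\,ds=\int_0^{\bar x(S)}\lambda\le V.
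$$

Let $x'$ be the state after these rounds. Then $\Pr[x'<R]\to0$, and always $x'\ge1/L$. The first $\lfloor\tau_1L\rfloor$ rounds have a positive quota. So Lemma 6.6(c) and Azuma's inequality, applied to $\min(J_t,1)$, give $\Pr[x'<c_0]\le e^{-cL}$ for some $c_0\in(0,1)$.

Apply Lemma 6.7(b) in the three cases $x'\ge R$, $c_0\le x'<R$, and $x'<c_0$. The remaining loss is at most
$$
C\Big(\frac1L+\int_R^\infty r_0^n\Big)+Cc_0^{-b-1}\Pr[x'<R]+CL^{b+1}e^{-cL},
$$
where $C$ does not depend on $S$. By Lemma 6.6(d), this vanishes when $n\to\infty$ and then $S\to\infty$. This proves part 1.

**Uniqueness.** Suppose that $\mathrm{Loss}_n(\pi_n)\to V$. We first show that
$$
\mathbb E\,\#\{t:\ell_t\ne\ell^\star(x_t)\}=o(L). \tag{11}
$$
Fix $0<\varepsilon<\xi_q/2$. Call a pair $(\ell,x)$ *exceptional* if $|x-\xi_j|<\varepsilon$ for some $j\le q$, or if $\ell\ge1$ and $x<\varepsilon$. By Lemma 6.7(a), the expected number of exceptional rounds is at most $C(\varepsilon L+1)$, with $C$ independent of $\varepsilon$.

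The nonexceptional pairs with $\ell\ne\ell^\star(x)$ form a compact subset of $\{0,\dots,k\}\times[0,\infty]$. The excess is positive on this set. This follows from Lemma 6.5, from $e_0(0)>0$, and from $e_\ell(\infty)\ge\mathbb ED_1^-$ for $\ell\ge1$. So the excess is at least some $c_\varepsilon>0$ there. For $R>\xi_1$, inequality (10) now gives
$$
\limsup_n\frac1L\mathbb E\,\#\{t:\ell_t\ne\ell^\star(x_t)\}\le C\varepsilon+\frac{1}{\min(c_1,c_\varepsilon)}\int_R^\infty\lambda .
$$
Letting $R\to\infty$ and then $\varepsilon\to0$ proves (11).

Next fix $S>\tau_1$. Put $x^n(s)=x_{\lfloor sL\rfloor+1}$ and $y^n(s)=\int_0^sg^\star(x^n(u))\,du$. By (11) and Lemma 6.7(d),
$$
\delta:=\sup_{s\le S}|x^n(s)-y^n(s)|\to0\quad\text{in probability.}
$$
The function $y^n$ increases at speed at least $c$, so it spends time $O(\delta)$ within distance $\delta$ of a threshold. At all other times, $g^\star(x^n)/g^\star(y^n)=1+O(\delta)$. Hence, uniformly for $s\le S$,
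$$
\tau(y^n(s))=\int_0^s\frac{g^\star(x^n(u))}{g^\star(y^n(u))}\,du=s+O(\delta).
$$
So $x^n\to\bar x$ uniformly on $[0,S]$ in probability. By (8) and (11), the expected number of $t\le SL$ with $\ell_t\ne\hat\ell_t$ is $o(L)$.

For $t>SL$ we have $\hat\ell_t=0$. Such a round with $\ell_t\ge1$ is either counted in (11) or has $x_t<\xi_1$. The second case requires the event $x^n(S)<\xi_1$, which has probability $o(1)$. Given this event, the expected number of such rounds is $O(L)$ by Lemma 6.7(a). This proves part 2.

**Early or no repeal.** Suppose the expected number of rounds with a quota is $o(L)$. We have $g_0(x)\le Cx$ and $g_\ell\le b$. So Lemma 6.7(d) and Gronwall's inequality give $\max_{t\le SL}x_t\to0$ in probability, for each fixed $S$. Hence $\liminf_n\mathrm{Loss}_n(\pi_n)\ge Sr_0(0)$ for every $S$. The claim about a constant quota follows from (9). ∎

### 6.5 Proof of Theorem 3.2

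In this subsection, limits are taken as $k\to\infty$, and constants do not depend on $k$.

**Lemma 6.8 (The density of $D_j$ near zero).** *Suppose $j/k\to\theta\in[0,\rho)$, and let $\eta=\rho-\theta$. Then $f_j(z)/f_j(0)\to e^{\eta z}$ for every $z$. For each $\varepsilon>0$ and all large $k$, we also have $f_j(z)/f_j(0)\le Ce^{\eta z+\varepsilon|z|}$ for all $z$.*

*Proof.* With the densities in (2),
$$
\frac{f_j(z)}{f_j(0)}=\mathbb E\left[\frac{\varphi_B(W-z)}{\varphi_B(W)}\right],
$$
where $W$ has density proportional to $\varphi_A\varphi_B$. A change of variables shows that $w(W)\sim\mathrm{Gamma}(k+1-\gamma)$, so $w(W)/k\to1$ in probability. Since $w'=-(w/k)^{1-\gamma}$, it follows that $w(W-z)-w(W)\to z$ in probability. By (2), the ratio inside the expectation tends in probability to $e^{(1-\theta)z-(1-\rho)z}=e^{\eta z}$.

Fatou's lemma gives $\liminf f_j(z)/f_j(0)\ge e^{\eta z}$ for every real $z$. Log-concavity gives $f_j(z)f_j(-z)\le f_j(0)^2$, which supplies the matching upper bound. The last claim follows from the concavity of $\ln f_j$ and the convergence at $z=\pm1$. ∎

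**The dates.** Let $j$ and $\eta$ be as in Lemma 6.8, and fix $x>\eta$. By (3), $\lambda(x)/k\to0$. We apply dominated convergence to (4), using Lemma 6.8 with $\varepsilon<\min(\eta,x-\eta)$:
$$
\frac{H_j(x)}{f_j(0)}\to\int_{\mathbb R}ze^{\eta z}\Pr[G>xz]\,dz
=\frac{\partial}{\partial\eta}\,\frac{\mathbb Ee^{\eta G/x}}\eta
=\frac{(1-\eta/x)^{-b}}\eta\left(\frac b{x-\eta}-\frac1\eta\right).
$$
The limit has the sign of $(b+1)\eta-x$. Hence $\xi_j\to(b+1)(\rho-\theta)$. Because $\xi_j$ is nonincreasing in $j$, it follows that $\xi_j\to0$ when $j/k\to\theta\ge\rho$. Passing to subsequences, we obtain
$$
\max_j\big|\xi_j-(b+1)(\rho-j/k)^+\big|\to0. \tag{12}
$$

For fixed $x>0$, (12) gives $\ell^\star(x)\le\rho k$ for large $k$. So $g^\star(x)\to b\rho$ by (3). Moreover, for large $k$ we have $g^\star\ge b\rho/2$ everywhere. For $x\le\rho/2$ this holds because $\ell^\star(x)\ge\rho k/2$ by (12), and for $x>\rho/2$ it follows from (3). By dominated convergence, $\tau(x)\to x/(b\rho)$ uniformly on bounded intervals. Together with (12), this proves the formula for $\tau_j$.

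**The loss.** Put
$$
\nu=\sqrt{k\rho(1-\rho)},\qquad\sigma=k/\nu,\qquad u_j=(\rho k-j)/\nu .
$$
If $u_j\to u\in\mathbb R$, the central limit theorem gives $(B_{k+1-j}-A_j)/\sigma\Rightarrow Z+u$. Both $A_j/k$ and $B_{k+1-j}/k$ tend to $1$ in probability, and $h'(v)=-(v/k)^{\gamma-1}$. Hence $D_j/\sigma\Rightarrow Z+u$. By Fact 6.2, the moments converge too.

To control large $|u_j|$, let $i=\lceil\rho k\rceil$. For $j\le\rho k$ we have $D_j^-\le|D_i|\mathbf 1\{N_\star<j\}$. For $j\ge\rho k$ we have $D_j^+\le|D_i|\mathbf 1\{N_\star\ge j\}$. The Cauchy–Schwarz and Hoeffding inequalities give
$$
\mathbb ED_j^-\le C\sigma e^{-cu_j^2}\quad(u_j\ge0),\qquad\mathbb ED_j^+\le C\sigma e^{-cu_j^2}\quad(u_j\le0). \tag{13}
$$

Fix $y>0$, and take quotas $\ell$ with $u_\ell\to v\in\mathbb R$. Since $k=\sigma\nu$, the expression for $r_\ell(y/\sigma)/k$ is a Riemann sum with mesh $1/\nu$. By (13), it converges to
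$$
\int_v^\infty\mathbb E(Z+u)^-du+\int_{-\infty}^v\mathbb E\big[(Z+u)^+;Z+u<G/y\big]du
=\tfrac12\mathbb E\big[\min(Z+v,G/y)^2\big]=:\Psi(v,y).
$$
If $u_\ell\to+\infty$, Fatou's lemma gives $\liminf r_\ell(y/\sigma)/k\ge\frac12\mathbb E(G/y)^2=\lim_{v\to\infty}\Psi(v,y)$. In both cases $g_\ell(y/\sigma)\to b\rho$ by (3). If $u_\ell\to-\infty$, Fatou's lemma gives $r_\ell(y/\sigma)/k\to\infty$, while $g_\ell\le b$. Therefore
$$
\frac{\lambda(y/\sigma)}k\to\frac1{b\rho}\inf_v\Psi(v,y).
$$
The left side is at most $C\min(1,y^{-2})$ for large $k$. For $y\le1$ this follows by taking $\ell=i$ and using (13). For $y>1$ it follows by taking $\ell=0$ and using (3). By dominated convergence,
$$
V=\nu\int_0^\infty\frac{\lambda(y/\sigma)}k\,dy\sim\frac\nu\rho\,c_b=c_b\sqrt{\frac{k(1-\rho)}\rho}.
$$
Finally, $\Psi(\cdot,y)$ is continuous and positive, with nonzero limits at $\pm\infty$, so $c_b>0$. Taking $v=0$ or $v\to\infty$ gives $2\inf_v\Psi(v,y)\le\min(1,b(b+1)/y^2)$. Integrating yields $c_b\le\sqrt{1+1/b}$. ∎

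### 6.6 Proof of Theorem 3.3

Let $M_t$ be the number of $X$-candidates shortlisted in round $t$, and let $W_t=\sum_{i<t}(M_i-\rho k/2)$. The quota applies exactly when $W_t<0$, and then $W_{t+1}>W_t$. Hence $W_t\ge-k$ always.

In a round with $M\ge1$, (7) gives
$$
J\ge a(1-\beta)\,\frac{X_{(1)}}{k\max(X_{(1)},Y_{(1)})}.
$$
The reciprocal of $a(1-\beta)$ has mean at most $1+1/(b-1)$, and $X_{(1)}/Y_{(1)}\to1$ in probability. So there is an $\varepsilon\in(0,1)$ such that $\Pr[M\ge1,J<\varepsilon]\le\rho/4$ in every state, for large $n$. Consequently,
$$
\mathbb E\min(J,1)\ge\varepsilon\big(\mathbb EM/k-\rho/4\big). \tag{14}
$$

By Lemma 6.4(b), we can choose $R\ge1$ with $\sum_j\Pr[D_j>G/R]>3\rho k/4$. Let $T_R$ be as in Section 6.4, and let $T=\min(T_R,t_0)$ for an arbitrary integer $t_0$. Summing (14) over $t<T$ and using $W_T\ge-k$ gives
$$
RL+1\ge\varepsilon\Big(\frac\rho4\,\mathbb E[T-1]-1\Big).
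$$
Letting $t_0\to\infty$ shows that $\mathbb ET_R=O(L)$.

By (6), the convergence in the proof of Lemma 6.6(a), and monotonicity in $a$, we have $\mathbb EN\ge3\rho k/4$ at all states $x\ge R$ when $n$ is large. So from round $T_R$ on, $W_t$ has bounded increments and drift at least $\rho k/4$. Azuma's inequality gives $\Pr[W_{T_R+i}<0]\le Ce^{-ci}$. Hence the expected number of later rounds with a quota is $O(1)$.

These rounds, and all rounds before $T_R$, each lose $O(1/L)$ in conditional expectation. The remaining rounds lose $O(1)$ in total, by Lemmas 6.7(b) and 6.6(d). ∎

## 7 Conclusion

In the model of [CHMV21], a regulator who cares only about latent utility should adopt the Rooney Rule and later repeal it. The repeal date is governed by how closely matched the best candidates are. For large pools the optimal schedule is essentially unique, and for long shortlists it falls linearly from proportional representation to zero. It remains open to find the optimal schedule for power-law utilities, and for shortlists whose length is proportional to $n$.
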